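# Counting the solutions of bandlimited Gabor phase retrieval when one frequency bin is sampled at twice the Nyquist rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bandlimited signals can share the same sampled Gabor magnitudes. One frequency bin is sampled at twice the Nyquist rate. Finitely many auxiliary bins, at pairwise different distances from it, are sampled at arbitrary times. If the combined Beurling–Malliavin density of the auxiliary samples exceeds the Nyquist rate, then the number of solutions up to global phase is bounded uniformly over the Paley–Wiener space. If it is below the Nyquist rate, then some data admit a continuum of solutions. For equally spaced bins, with $m$ auxiliary bins on one side of the first, each sampled on a periodic set at $\rho\ge 2/m$ times the Nyquist rate, the largest possible number of solutions is exactly $2^{\lceil 2/\rho\rceil-1}$. At fourfold redundancy this is $2^{m-1}$, and the case $m=1$ contains Wellershoff's uniqueness theorem.

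**Keywords:** Phase retrieval, Gabor transform, Paley–Wiener space, list decoding, Casorati determinant

**MSC Classification:** 94A12, 94A20, 30D15

## 1 Introduction

### 1.1 Foreword: counting solutions in phase retrieval

The magnitude of a polynomial on the real line does not change when a root is replaced by its conjugate. Up to $2^n$ monic polynomials of degree $n$ can therefore have the same magnitude. For bandlimited functions, this *zero flipping* can produce a continuum of solutions [1, 2].

Further measurements reduce the ambiguity, and their effect is usually judged in one of two ways. One may demand uniqueness for all signals, which $4L-4$ generic measurements achieve in $\mathbb C^L$ [3]. One may instead settle for generic signals, for which $2L$ suffice [4]. List decoding in coding theory suggests a third standard: keep all signals, but allow a short list of candidates. In infinite dimensions, even the finiteness of such a list is in doubt.

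**Question 1** How much redundancy forces a phase retrieval problem to have finitely many solutions for every signal, and how many can there be?

### 1.2 Gabor phase retrieval: earlier work and our contribution

Let $\phi(t)=2^{1/4}e^{-\pi t^2}$. We study the Gabor transform

$$\mathcal Gf(x,\omega)=\int_{\mathbb R}f(t)\phi(t-x)e^{-2\pi it\omega}\,dt$$

on the space $\mathrm{PW}^2_B$ of square-integrable functions with spectrum in $[-B,B]$, regarded as entire functions. Its Nyquist rate is $2B$. We write $f\sim g$ if $f=e^{i\alpha}g$ for some $\alpha\in\mathbb R$.

Alaifari and Wellershoff [5] proved a phaseless sampling theorem for real bandlimited signals. Grohs and Liehr [6] treated complex signals using infinitely many frequency bins. Wellershoff then reduced the number of bins to two.

**Theorem 1** (Cf. Theorem 8 in [7]) *Let $\omega_0\ne\omega_1$ and $f,g\in\mathrm{PW}^2_B$. If $|\mathcal Gf|=|\mathcal Gg|$ on $\frac1{4B}\mathbb Z\times\{\omega_0,\omega_1\}$, then $f\sim g$.*

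This theorem has recently been transferred to a pair of wavelets [8]. On all of $L^2(\mathbb R)$, no lattice gives uniqueness [9], the families of parallel lines that do have been characterised [10], and uniformly discrete uniqueness sets exist [11]. These results decide whether there is more than one solution. We are not aware of an upper bound on the number of solutions of the sampled bandlimited problem once uniqueness fails.

In Theorem 1, the first bin determines the signal up to zero flipping and modulation of an associated entire function, and the second bin removes this freedom. We keep the first bin, but thin out the second or spread its samples over several bins. Throughout the paper,

$$\Lambda=\Big(\tfrac1{4B}\mathbb Z\times\{\omega_0\}\Big)\cup\bigcup_{j=1}^m\big(X_j\times\{\omega_j\}\big),\tag{1}$$

where the sets $X_j\subset\mathbb R$ are locally finite and **the distances $\tau_j:=|\omega_j-\omega_0|$, $1\le j\le m$, are positive and pairwise different**. The last condition holds if $\omega_0<\omega_1<\dots<\omega_m$.

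Let $N(\Lambda)$ be the supremum, over $f\in\mathrm{PW}_B^2$, of the number of equivalence classes of $g\in\mathrm{PW}^2_B$ with $|\mathcal Gg|=|\mathcal Gf|$ on $\Lambda$.

**Question 2** When is $N(\Lambda)$ finite, and how large can it be?

Write $X=X_1\uplus\dots\uplus X_m$ for the auxiliary sampling times, counted with multiplicity. Let $D(X)$ be their Beurling–Malliavin density, which is recalled in Section 2.2. For periodic sets it is the ordinary density.

**Theorem 2** (Finiteness; cf. Theorem 11) *If $D(X)\ge 2Br$ with $r>1$, then $N(\Lambda)$ is bounded by a constant depending only on $m$ and $r$. If $D(X)<2B$, then a continuum of inequivalent signals have the same Gabor magnitudes on $\Lambda$.*

Counting the first bin, the threshold for finiteness among the sets (1) is thus a *threefold* redundancy. Each auxiliary bin may be sampled far below the Nyquist rate. From fourfold redundancy on, we find the exact worst case for equally spaced bins.

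**Theorem 3** (Exact count; cf. Theorem 13) *Let $\omega_j=\omega_0+jh$ with $h\neq0$, and let $\rho\ge2/m$. The maximum of $N(\Lambda)$ over all periodic sets $X_1,\dots,X_m$ of density $2B\rho$ is*

$$2^{\lceil2/\rho\rceil-1}.$$

In particular, if the second half of the sampling budget of Theorem 1 is divided evenly among $m$ such bins, then at most $2^{m-1}$ solutions remain, and this number occurs. For two bins we also obtain a small bound between threefold and fourfold redundancy.

**Theorem 4** (Two bins; cf. Theorem 14) *Let $m=1$ and let $X_1$ have lower density at least $2B\rho$, where $1<\rho\le2$. Then $N(\Lambda)\le\rho/(\rho-1)$. If $\rho>4/3$, then $N(\Lambda)\le2$.*

Theorems 2 and 3 rest on the following observation. Once the first bin is known, every further magnitude yields a *linear* equation for the signal. We bound the dimension of the resulting linear space by counting the zeros of a determinant, and then count the solutions inside that space.

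This plan is borrowed from linear-algebraic list decoding [12], and the determinant is an analytic counterpart of the folded Wronskian of Guruswami and Kopparty [13]. Analytic continuation of squared magnitudes is also used in Waldspurger's reconstruction method for wavelets [14]. Theorem 4 adapts Plotkin's double counting [15], in the way it is used for divisors in residue classes [16].

## 2 Preliminaries

### 2.1 Frequency bins as horizontal lines

For $f\in\mathrm{PW}_B^2$, put

$$F(z)=\int_{-B}^B\hat f(\xi)\,\phi(\xi)e^{2\pi\omega_0\xi}\,e^{2\pi i\xi z}\,d\xi,\qquad z\in\mathbb C.$$

The multiplier is positive and continuous, so $f\mapsto F$ is a linear bijection of $\mathrm{PW}^2_B$. Plancherel's theorem gives

$$|\mathcal Gf(x,\omega)|=\Big|\int_{-B}^B\hat f(\xi)\phi(\xi-\omega)e^{2\pi i\xi x}\,d\xi\Big|=e^{-\pi\omega^2}\big|F(x+i(\omega_0-\omega))\big|.$$

The first bin therefore corresponds to the real line. The auxiliary samples correspond to

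$$\Gamma=\bigcup_{j=1}^m(X_j+iy_j),\qquad y_j:=\omega_0-\omega_j.$$

Let $F^*(z)=\overline{F(\bar z)}$. The function $FF^*$ belongs to $\mathrm{PW}^2_{2B}$ and equals $|F|^2$ on $\mathbb R$. By the sampling theorem it is determined by its values on $\frac1{4B}\mathbb Z$. Our task is thus to count the equivalence classes in

$$\mathcal A(F):=\{G\in\mathrm{PW}^2_B:\ GG^*=FF^*,\ \ |G|=|F|\text{ on }\Gamma\}.$$

Since $\mathcal A(0)=\{0\}$, we always assume $F\ne0$.

### 2.2 Zeros of bandlimited functions

For a nonzero $E\in\mathrm{PW}_b^2$, let $\nu_E(a)$ be its order of vanishing at $a$, and let $n_E(R)=\sum_{|a|\le R}\nu_E(a)$. Let $\ell(E)\le2b$ be the length of the smallest interval containing its spectrum.

For a locally finite multiset $Y\subset\mathbb R$, the *lower density* is

$$d(Y)=\liminf_{R\to\infty}\frac{\#(Y\cap[-R,R])}{2R}.$$

The (exterior) *Beurling–Malliavin density* $D(Y)$ is the supremum of those $\delta\geq0$ for which there are disjoint bounded intervals $I_n$ with

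$$\sum_n\frac{|I_n|^2}{1+\operatorname{dist}(0,I_n)^2}=\infty,\qquad\#(Y\cap I_n)\ge\delta|I_n|.$$

It is monotone in $Y$, and repeating every point $e$ times multiplies it by $e$. We use the following classical results. Vanishing on a multiset is always understood with multiplicities.

**Theorem 5**

*(a) (Titchmarsh [17]) For nonzero $E\in\mathrm{PW}_b^2$, we have $n_E(R)/(2R)\to\ell(E)$ as $R\to\infty$.*

*(b) (Beurling–Malliavin [18], Redheffer [19]; see also [20, Chapters IX–X]) Let the multiset $Z\subset\mathbb C$ arise from a locally finite multiset $Y\subset\mathbb R$ by moving each point by a uniformly bounded amount. Then*

$$D(Y)=\inf\{2b:\text{ some nonzero }E\in\mathrm{PW}^2_b\text{ vanishes on }Z\},$$

*where $\inf\emptyset=\infty$.*

At the critical density we need a standard variant of the sampling theorem.

**Lemma 6** *Let $c_1,\dots,c_s\in\mathbb C$ and $L_1,\dots,L_s>0$ with $\sum_l1/L_l\ge2b$. If $E\in\mathrm{PW}^2_b$ vanishes on $\biguplus_l(c_l+L_l\mathbb Z)$, then $E=0$.*

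*Proof* Put $\Sigma(z)=\prod_l\sin(\pi(z-c_l)/L_l)$, so that $E/\Sigma$ is entire. By the Cauchy–Schwarz inequality,

$$|E(x+iy)|\le C(1+|y|)^{-1/2}e^{2\pi b|y|}.$$

Outside the $\varepsilon$-neighbourhood of the zeros of $\Sigma$, we have $|\Sigma(x+iy)|\ge c_\varepsilon e^{2\pi b|y|}$. For small $\varepsilon$, the components of this neighbourhood are bounded. The maximum principle then shows that $E/\Sigma$ is bounded, hence constant. It tends to zero along the imaginary axis. □

### 2.3 Functions of equal magnitude in a finite-dimensional space

If $GG^*=S\ne0$, then

$$\nu_G(a)+\nu_G(\bar a)=\nu_S(a),\qquad a\in\mathbb C.\tag{2}$$

The next lemma shows that no linear space allows more zero flipping than the space of polynomials of the same dimension.

**Lemma 7** *Let $\mathcal A\subset\mathrm{PW}^2_B\setminus\{0\}$ consist of pairwise inequivalent functions with the same magnitude on $\mathbb R$. If the span of $\mathcal A$ has dimension at most $k$, where $k\geq1$, then $\#\mathcal A\le2^{k-1}$.*

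*Proof* We use induction on $k$. Proportional elements of $\mathcal A$ are equivalent, which settles $k=1$. Let $k\ge2$, and let $S$ be the common value of $GG^*$ for $G\in\mathcal A$.

Suppose first that all elements have the same zeros, with multiplicities. By Hadamard's theorem and the equality of magnitudes, they are of the form $e^{i(\alpha z+\beta)}G_0(z)$ with real $\alpha,\beta$. Different elements have different $\alpha$, so they are linearly independent. Hence $\#\mathcal A\le k\le2^{k-1}$.

Otherwise, choose $a$ such that $\nu_G(a)$ is not constant on $\mathcal A$, and let $\mu$ be its minimum. Split $\mathcal A$ into the two nonempty sets

$$\mathcal A_1=\{G:\nu_G(a)>\mu\},\qquad\mathcal A_2=\{G:\nu_G(a)=\mu\}.$$

Every function in the span of $\mathcal A_1$ vanishes to order greater than $\mu$ at $a$, so this span contains no element of $\mathcal A_2$. By (2), every function in the span of $\mathcal A_2$ vanishes to order at least $\nu_S(a)-\mu$ at $\bar a$, which no element of $\mathcal A_1$ does. Both spans therefore have dimension at most $k-1$, and $\#\mathcal A\le2\cdot2^{k-2}$. □

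### 2.4 Determinants of vertical translates

We need a Casorati determinant whose steps may be unequal and incommensurable.

**Lemma 8** *Let $F_1,\dots,F_k\in\mathrm{PW}^2_B$ be linearly independent, and let $t_1,\dots,t_k$ be distinct real numbers. Then*

$$\Delta(z)=\det\big(F_p(z+it_l)\big)_{l,p=1}^k$$

*is a nonzero element of $\mathrm{PW}^2_{kB}$.*

*Proof* Complex translates and derivatives of functions in $\mathrm{PW}^2_B$ belong to $\mathrm{PW}^2_B$ and are bounded on $\mathbb R$. Hence $\Delta\in\mathrm{PW}^2_{kB}$. To see that $\Delta\neq0$, we show that, near suitable points of the upper half-plane, the span of the $F_p$ is close to a space of exponential polynomials.

*Step 1: logarithmic derivatives.* Let $0\ne E\in\mathrm{PW}^2_b$. The function $e^{2\pi ibz}E(z)$ lies in the Hardy space of the upper half-plane and is analytic across $\mathbb R$. Its canonical factorisation gives an $\alpha\in\mathbb R$ such that, for $\operatorname{Im}z>0$,

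$$\frac{E'(z)}{E(z)}=i\alpha+\sum_a\frac{2i\operatorname{Im}a}{(z-a)(z-\bar a)}+\frac1{\pi i}\int_{\mathbb R}\frac{\log|E(t)|}{(t-z)^2}\,dt.$$

Here $a$ runs over the zeros in the upper half-plane.

Let $\Omega_R$ be the disc with centre $2iR$ and radius $R$. For $z\in\Omega_R$ and $\operatorname{Im}w\le0$, we have $|z-w|\ge c(R+|w|)$. The area average of $|z-a|^{-1}$ over $\Omega_R$ is at most $C/(R+|a|)$. The average of $|E'/E-i\alpha|$ over $\Omega_R$ is therefore at most

$$C\sum_a\frac{\operatorname{Im}a}{(R+|a|)^2}+C\int_{\mathbb R}\frac{\big|\log|E(t)|\big|}{(R+|t|)^2}\,dt.$$

This is finite for $R=1$, by the Blaschke condition and the convergence of the logarithmic integral. By dominated convergence it tends to zero as $R\to\infty$.

*Step 2: a differential equation.* Let $W_p$ be the Wronskian of $F_1,\dots,F_p$, which is a nonzero element of $\mathrm{PW}^2_{pB}$, and let $W_0=1$. Put

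$$g_p=\frac{W_p'}{W_p}-\frac{W_{p-1}'}{W_{p-1}}.$$

We recall the factorisation of Frobenius and Pólya [21]:

$$(\partial-g_p)\cdots(\partial-g_1)G=\frac{W(F_1,\dots,F_p,G)}{W_p}.$$

It follows by induction, since both sides are monic differential operators of order $p$ that annihilate $F_1,\dots,F_p$. In particular,

$$(\partial-g_k)\cdots(\partial-g_1)G=0,\qquad G\in\operatorname{span}\{F_1,\dots,F_k\}.\tag{3}$$

By Step 1, there are real numbers $\alpha_p$ such that the area integral of $\sum_p|g_p-i\alpha_p|$ over $\Omega_R$ is $o(R^2)$. Fix $n\in\mathbb N$. For large $R$, the disc $\Omega_R$ contains at least $c_nR^2$ disjoint discs of radius $n$. Only $O(R)$ of them contain a zero of $W_1\cdots W_k$. We can therefore find a disc of radius $n$, with centre $z_n$, on which all $g_p$ are holomorphic and over which the integral is less than $1/n$. The mean value inequality gives

$$g_p(z_n+\zeta)\to i\alpha_p\quad\text{locally uniformly in }\zeta\in\mathbb C.\tag{4}$$

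*Step 3: Rolle's theorem.* Suppose that $\Delta=0$. For every $n$ there is then a nonzero $G_n$ in the span of the $F_p$ such that $u_n(s):=G_n(z_n+is)$ vanishes at $t_1,\dots,t_k$. Fix a compact real interval containing these points in its interior. For large $n$, equation (3) gives, on this interval,

$$\Big(\frac d{ds}-\gamma_{k,n}\Big)\cdots\Big(\frac d{ds}-\gamma_{1,n}\Big)u_n=0,\qquad\gamma_{p,n}(s):=ig_p(z_n+is).$$

Write this as a first-order system for the vector whose entries are obtained by applying the first $0,1,\dots,k-1$ factors to $u_n$. Scale $G_n$ so that this vector has norm one at $t_1$. By (4), $\gamma_{p,n}\to-\alpha_p$ uniformly. Hence a subsequence of the $u_n$ converges uniformly to a nonzero solution $u$ of

$$\Big(\frac d{ds}+\alpha_k\Big)\cdots\Big(\frac d{ds}+\alpha_1\Big)u=0,$$

and $u$ vanishes at $t_1,\dots,t_k$.

The coefficients are real, so we may pass to the real or imaginary part and assume that $u$ is real. Since $u'+\alpha u=e^{-\alpha s}(e^{\alpha s}u)'$, Rolle's theorem and induction show that a nonzero real solution has at most $k-1$ real zeros. This is a contradiction. □

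## 3 The main results

### 3.1 The auxiliary samples give linear equations

Fix a nonzero $F\in\mathrm{PW}^2_B$ and put $S=FF^*$. Let $\mathcal L(F)$ be the linear space of all $G\in\mathrm{PW}^2_B$ such that, for every $\lambda\in\Gamma$,

$$\begin{cases}|F(\lambda)|^2\,G(\bar\lambda)=S(\bar\lambda)\,G(\lambda)&\text{if }F(\lambda)\ne0,\\ G(\lambda)=0&\text{if }F(\lambda)=0.\end{cases}\tag{5}$$

This space depends only on the measured data.

**Lemma 9** *We have $\mathcal A(F)\subset\mathcal L(F)$.*

*Proof* Let $G\in\mathcal A(F)$ and $\lambda\in\Gamma$. If $F(\lambda)=0$, then $G(\lambda)=0$. In any case $\overline{G(\lambda)}=G^*(\bar\lambda)$, so

$$|F(\lambda)|^2G(\bar\lambda)=G(\lambda)\,G^*(\bar\lambda)\,G(\bar\lambda)=S(\bar\lambda)\,G(\lambda).\qquad\square$$

By Lemma 7, it remains to bound $\dim\mathcal L(F)$. For a finite set $T\subset\mathbb R$, define

$$M_j(T)=\{s\in\mathbb R:\ s-\tau_j\in T,\ s+\tau_j\in T\},\qquad e_j(T)=\#M_j(T).$$

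**Proposition 10** *Let $T\subset\mathbb R$ have $k\geq1$ elements, and suppose that $\dim\mathcal L(F)\ge k$. Then some nonzero $\Delta\in\mathrm{PW}^2_{kB}$ vanishes on the multiset*

$$Z_T=\biguplus_{j=1}^m\ \biguplus_{s\in M_j(T)}(X_j-is).$$

*Consequently,*

$$\sum_{j:\,e_j(T)>0}e_j(T)\,d(X_j)\le2Bk,\tag{6}$$

*and, if $e$ is a positive integer with $e_j(T)\ge e$ for all $j$,*

$$e\,D(X)\le2Bk.\tag{7}$$

*Proof* Choose linearly independent $F_1,\dots,F_k\in\mathcal L(F)$ and write $v=(F_1,\dots,F_k)$. Let $\Delta(z)$ be the determinant with rows $v(z+it)$, $t\in T$. By Lemma 8, it is a nonzero element of $\mathrm{PW}^2_{kB}$.

A point $z_0=x-is$ occurs in $Z_T$ once for each index $j$ with $x\in X_j$ and $s\in M_j(T)$. For such a $j$, the rows indexed by $s\pm\tau_j$ take the values $v(x\pm i\tau_j)$ at $z_0$. In both cases of (5), these two vectors are linearly dependent.

Since the $\tau_j$ are positive and distinct, different indices $j$ give disjoint pairs of rows. The corank of the matrix at $z_0$ is thus at least the multiplicity of $z_0$ in $Z_T$. The determinant of a holomorphic matrix vanishes at least to the order of its corank, so $\Delta$ vanishes on $Z_T$.

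The points of $Z_T$ have bounded imaginary parts. Hence (6) follows from Theorem 5(a), and (7) from Theorem 5(b). □

### 3.2 The threshold for finiteness

**Theorem 11** (Cf. Theorem 2) *Let $\Lambda$ be as in (1).*

*(a) Suppose that $D(X)\ge2Br$ with $r>1$, and choose $K\in\mathbb N$ with $r^K>(K+1)^m$. Then $\dim\mathcal L(F)<(K+1)^m$ for every nonzero $F\in\mathrm{PW}^2_B$, and*

$$N(\Lambda)\le2^{(K+1)^m-2}.$$

*(b) If $D(X)<2B$, then $\mathcal A(F)$ contains a continuum of equivalence classes for some $F\in\mathrm{PW}^2_B$.*

*Proof* (a) For $n\ge0$, let

$$T_n=\Big\{2\sum_{j=1}^mn_j\tau_j:\ n_1,\dots,n_m\in\{0,\dots,n\}\Big\}.$$

Then $\#T_0=1$ and $\#T_n\le(n+1)^m$. For $n\geq1$, both $T_{n-1}$ and $T_{n-1}+2\tau_j$ lie in $T_n$, so $e_j(T_n)\ge\#T_{n-1}$ for every $j$.

If $\dim\mathcal L(F)\ge(K+1)^m$, then (7) applies to $T_1,\dots,T_K$. It gives $r\,\#T_{n-1}\le\#T_n$ for $1\le n\le K$. Hence $r^K\le(K+1)^m$, a contradiction. The bound on $N(\Lambda)$ follows from Lemmas 7 and 9.

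(b) By Theorem 5(b), there are $b<B$ and a nonzero $F\in\mathrm{PW}^2_b$ that vanishes on $\Gamma$. The functions $e^{2\pi i\xi z}F(z)$ with $|\xi|\le B-b$ are pairwise inequivalent and belong to $\mathcal A(F)$. □

Above the threshold, one more sample suffices for any given signal.

**Corollary 12** *Let $\Lambda$ be as in (1), with $D(X)>2B$. For every $f\in\mathrm{PW}^2_B$ there is a locally finite set $Y_f\subset\mathbb R$ with the following property. If $x\notin Y_f$, then $f$ is determined in $\mathrm{PW}^2_B$, up to global phase, by $|\mathcal Gf|$ on $\Lambda\cup\{(x,\omega_1)\}$.*

*Proof* Only finitely many classes $g\not\sim f$ fit the data on $\Lambda$. For each of them, the real-analytic function $|\mathcal Gf(\cdot,\omega_1)|^2-|\mathcal Gg(\cdot,\omega_1)|^2$ is nonzero by Theorem 1. Let $Y_f$ be the union of the real zero sets of these functions. □

### 3.3 The exact count for equally spaced bins

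**Theorem 13** (Cf. Theorem 3) *Let $\omega_j=\omega_0+jh$ for $1\le j\le m$, where $h\ne0$, and let $\rho>0$.*

*(a) If $m\rho>2$ and $d(X_j)\ge2B\rho$ for all $j$, then $N(\Lambda)\le2^{\lfloor2/\rho\rfloor}$.*

*(b) If $m\rho\ge2$ and every $X_j$ is periodic with density at least $2B\rho$, then $N(\Lambda)\le2^{\lceil2/\rho\rceil-1}$.*

*(c) For every $m$ and $\rho$, there are periodic sets $X_1,\dots,X_m$ of density $2B\rho$ with $N(\Lambda)\ge2^{\lceil2/\rho\rceil-1}$.*

*Proof* For an integer $1\le q\le m$, take $T=2|h|\cdot\{0,1,\dots,q\}$. Then $\#T=q+1$, and $e_j(T)=q+1-j$ for $j\le q$, while $e_j(T)=0$ for $j>q$. Under the density assumption in (a) or (b), the left-hand side of (6) is therefore at least

$$2B\rho\,\frac{q(q+1)}2=2B(q+1)\cdot\frac{q\rho}2.\tag{8}$$

(a) Let $q=\lfloor2/\rho\rfloor+1$. Then $q\le m$ and $q\rho>2$. If $\dim\mathcal L(F)\ge q+1$, then (8) contradicts (6). Thus $\dim\mathcal L(F)\le q$, and Lemmas 7 and 9 give $N(\Lambda)\le2^{q-1}$.

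(b) Let $q=\lceil2/\rho\rceil$. Then $q\le m$ and $q\rho\ge2$. The multiset $Z_T$ consists of finitely many horizontal arithmetic progressions, whose total density is at least $2B(q+1)$ by (8). By Lemma 6, no nonzero function in $\mathrm{PW}^2_{(q+1)B}$ vanishes on it. Proposition 10 gives $\dim\mathcal L(F)\le q$, and again $N(\Lambda)\le2^{q-1}$.

(c) Put $q=\lceil2/\rho\rceil-1$. We may assume $q\ge1$. Since $q\rho<2$, we can fix $\gamma$ with $1/2<\gamma<1/(q\rho)$. For a large integer $s$, set

$$L=\frac s{2B\rho},\qquad n=\lfloor\gamma s\rfloor,\qquad U(z)=\sin^n\frac{\pi z}L,\qquad V(z)=\cos^n\frac{\pi z}L.$$

The frequencies of $U$ and $V$ lie in $[-n/(2L),n/(2L)]$, and $b:=B-qn/(2L)$ is positive. Choose a nonzero $H\in\mathrm{PW}^2_b$. Then

$$F_\epsilon=H\prod_{l=1}^q(U+i\epsilon_l\,l\,V),\qquad\epsilon\in\{-1,1\}^q,$$

are $2^q$ elements of $\mathrm{PW}^2_B$. Each equals $HV^q$ times a monic polynomial in the nonconstant function $U/V$. These polynomials are distinct, so the $F_\epsilon$ are pairwise inequivalent. They have the same magnitude wherever $U\overline V$ is real. This includes the real line and every non-real point at which $\tan^n(\pi z/L)$ is real.

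We count these points on the line $\operatorname{Im}z=y_j$. By conjugation we may take $y_j=\tau_j$. Recall that

$$\tan(u+iv)=\frac{\sin2u+i\sinh2v}{\cos2u+\cosh2v}.$$

As $x$ runs through one period of length $L$, the argument of $\tan(\pi(x+i\tau_j)/L)$ therefore takes every value in $(\eta_j,\pi-\eta_j)$ twice, where

$$\eta_j=\arctan\sinh(2\pi\tau_j/L).$$

The $n$-th power is real when the argument lies in $\frac\pi n\mathbb Z$. This happens at no fewer than $2n(1-2\eta_j/\pi)-2$ points per period.

As $s\to\infty$, we have $\eta_j\to0$ and $2n/s\to2\gamma>1$. For large $s$, each of the $m$ lines thus carries at least $s$ such points per period. Select $s$ of them on each line, take their real parts, and extend $L$-periodically. This gives sets $X_j$ of density $s/L=2B\rho$ for which all the $F_\epsilon$ have the same data. □

**Remark 1** The extremal sets in (c) are specially chosen, and we do not claim that arithmetic progressions attain the bound. Exponential growth does occur for progressions as well. If $X_j=\frac1{2B\rho}\mathbb Z$ for all $j$, the same products with $U(z)=\cos(2\pi B\rho z)$ and $V=1$ give $N(\Lambda)\ge2^{\lceil1/\rho\rceil-1}$.

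**Remark 2** For equally spaced bins, the constant in Theorem 11 can be improved. Suppose that $d(X_j)\ge2B\rho$ for all $j$ and that $r:=m\rho>1$. Apply (6) to $T=2|h|\cdot\{0,\dots,k-1\}$ and use $e_j(T)\ge k-j$. This yields

$$\dim\mathcal L(F)\le\frac{r(m+1)}{2(r-1)}.$$

Together with (c), it shows that for each fixed $r>1$ the largest value of $\log N(\Lambda)$ has order $m$ as $m\to\infty$.

### 3.4 Two frequency bins

For $m=1$, Remark 2 and Lemma 7 give a bound that is exponential in $1/(\rho-1)$. Comparing the solutions in pairs gives a linear one.

**Theorem 14** (Cf. Theorem 4) *Let $m=1$ and $d(X_1)\ge2B\rho$, where $1<\rho\le2$. Then*

$$N(\Lambda)\le2\Big\lfloor\frac\rho{2\rho-2}\Big\rfloor.$$

*For $4/3<\rho<2$, the bound equals $2$ and is attained by a periodic set of density $2B\rho$.*

*Proof* Let $F_1,\dots,F_M$, with $M\ge2$, be pairwise inequivalent elements of $\mathcal A(F)$. Write $S=FF^*$, $\nu_p=\nu_{F_p}$, $y=y_1$ and $\tau=|y|$. By (2), $n_{F_p}(R)=n_S(R)/2$. Theorem 5(a) then gives $\ell(F_p)=\ell(S)/2$.

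For $p<q$, define

$$E(z)=F_p(z+iy)F_p^*(z-iy)-F_q(z+iy)F_q^*(z-iy).$$

For real $x$, this is $|F_p(x+iy)|^2-|F_q(x+iy)|^2$. Thus $E$ vanishes on $X_1$, and $E\neq0$ by Theorem 1. Its spectrum lies in $[-\ell(S)/2,\ell(S)/2]$, so

$$n_E(R+\tau)\le n_S(R)+o(R).\tag{9}$$

Split $X_1$ into $X'=\{x\in X_1:F(x+iy)=0\}$ and $X''=X_1\setminus X'$. Put $\mu=\min(\nu_p,\nu_q)$. The definition of $E$ shows that

$$\nu_E(z)\ge\mu(z+iy)+\mu(\bar z+iy).$$

At a point of $X''$ the right-hand side is zero, although $E$ vanishes there. With $J=[-R+\tau,R-\tau]$, we obtain

$$\begin{aligned}n_E(R+\tau)&\ge\#(X''\cap J)+2\sum_{|a|\le R}\mu(a)\\&=\#(X''\cap J)+n_S(R)-\sum_{|a|\le R}|\nu_p(a)-\nu_q(a)|.\end{aligned}$$

By (9), it follows that

$$\#(X''\cap J)\le\sum_{|a|\le R}|\nu_p(a)-\nu_q(a)|+o(R).\tag{10}$$

Let $\kappa=\lfloor M^2/4\rfloor$. If $M$ numbers lie in an interval of length $w$, then the sum of their pairwise distances is at most $\kappa w$, because each point of the interval separates at most $\kappa$ pairs.

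The numbers $\nu_1(a),\dots,\nu_M(a)$ lie in $[0,\nu_S(a)]$. If $a=x+iy$ with $x\in X'$, they lie in $[1,\nu_S(a)]$. If $a=x-iy$ with $x\in X'$, they lie in $[0,\nu_S(a)-1]$ by (2). Summing (10) over all pairs therefore gives

$$\binom M2\#(X''\cap J)\le\kappa\big(n_S(R)-2\,\#(X'\cap J)\big)+o(R).$$

Since $2\kappa\ge\binom M2$, we conclude that

$$\binom M2\#(X_1\cap J)\le\kappa\,n_S(R)+o(R).$$

Divide by $2R$, let $R\to\infty$ and use $\ell(S)\le4B$. This gives $\rho\binom M2\le2\kappa$. With $u=\lceil M/2\rceil$, the inequality reads $\rho\le2u/(2u-1)$, that is, $u\le\rho/(2\rho-2)$. As $M\le2u$, the bound follows. The last assertion follows from Theorem 13(c). □

**Remark 3** We leave three questions open.

- Is the number of solutions finite at the threshold, for instance when $m=1$ and $X_1=\frac1{2B}\mathbb Z$?
- Does the formula of Theorem 3 hold throughout the range $1<m\rho<2$? Theorem 14 confirms it for $m=1$ and $\rho>4/3$.
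- Is the number of solutions finite when both bins of Theorem 1 are sampled uniformly at a rate strictly between $2B$ and $4B$? The equations (5) are not available in that case.
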